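# A Short Proof of the Worst-Case Upper Bound for X3SAT in the Number of Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact 3-satisfiability (X3SAT) asks for an assignment that makes exactly one literal true in each of $m$ clauses of at most three literals. Zhou and Yin obtained the upper bound $O(1.15855^m)$ from fourteen transformation rules and a nested case analysis. We give a short, self-contained proof. After three rules have been applied, we may branch on any variable with at least three occurrences, and one counting inequality shows that the two branches together remove at least ten clauses. This gives their branching number $1.158551\ldots$, which they quote rounded. Examining the extreme case of the inequality then gives $O(1.151^m)$, which implies their bound exactly as printed. The algorithms are deterministic and use polynomial space.

## 1 Introduction

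In the exact satisfiability problem (XSAT), a clause is satisfied when precisely one of its literals is true. X3SAT restricts the clauses to at most three literals and is still NP-complete [1]. Its exact algorithms are measured by the number $n$ of variables or by the number $m$ of clauses.

Most work concerns $n$. The branching algorithms of Drori and Peleg [2], Porschen et al. [3] and Dahllöf et al. [4] led to the bounds $O(1.1004^n)$ of Byskov et al. [5] and $O(1.0984^n)$ of Wahlström [6]. Hoi et al. [7] count solutions in time $O(1.1120^n)$.

In terms of $m$, Björklund and Husfeldt [8] solve XSAT in time $2^m$, up to a polynomial factor. For X3SAT, Zhou and Yin [9] stated the bound $O(1.15855^m)$. They suppress polynomial factors, and their constant is a rounding of the root $1.158551\ldots$ of $\beta^{-3}+\beta^{-7}=1$.

Preprints of 2026 announce subexponential algorithms for 3-SAT and its counting version [10, 11, 12], which we know only from secondary accounts. Chen et al. [13] deduce from [10] a subexponential algorithm for XSAT. Since $n\le 3m$, these results give time $2^{o(m)}$ for X3SAT, with the difficulty lying in the general counting algorithm. We use none of them and claim no record running time.

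Our aim is a simple proof of the theorem of Zhou and Yin. Their analysis lists the ways in which the clauses near a variable can overlap, and the signs they can carry. We instead take all clauses that the variable determines completely and count them together with their boundary (Theorem 3). This inequality is our main contribution. It gives the branching number of [9] at once (Theorem 5). Section 3.4 is needed only to get below the rounded constant, and it gives $O(1.151^m)$ (Theorem 7). The only external algorithm we use is Edmonds' algorithm for perfect matching [14].

Several ingredients come from earlier work. Branching until a matching problem remains is the scheme of [3, 4, 5, 9]. Our first rule extends the connected-clauses principle of [9], the contraction of semi-isolated sets in [7] and, as we recall it, the interface replacement of [6]. Our second rule is resolution [15]. In Section 3.4, branching on a boundary variable follows [7], and enumerating the frequent variables of a sparse formula follows [5].

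## 2 Problem Definitions

A *term* is a literal or one of the constants $0,1$, and $\neg a=1-a$. A *clause* is an equation $a+b+c=1$ with three terms; shorter clauses are padded with $0$. A *formula* $F$ is a list of $m$ clauses, and a *solution* is a $0/1$ assignment satisfying all of them. We write $\bot$ for the verdict "unsatisfiable" and count it as having no clauses.

The *degree* of a variable is the number of clauses containing it. A variable is a *singleton* if its degree is $1$, and *heavy* if its degree is at least $3$.

The *boundary* $\partial G$ of a sub-formula $G\subseteq F$ is the set of variables that occur both in $G$ and in $F\setminus G$. The *table* of $G$ has one *row* for each assignment to $\partial G$ that extends to a solution of $G$. It is *complete* if it has all $2^{|\partial G|}$ rows. Thus $F$ is satisfiable if and only if some solution of $F\setminus G$ agrees with a row.

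Suppose that every clause has three distinct variables. *Propagation* from $x=c$ repeats two steps as long as possible:

- if a literal of a clause is true, make the other two false;
- if two literals of a clause are false, make the third true.

A *conflict* occurs if some variable is required to take both values. In that case no solution has $x=c$. Otherwise every solution with $x=c$ agrees with the propagated values, and

$$\text{every clause has } 0,\ 1 \text{ or } 3 \text{ assigned variables.}\tag{1}$$

We say that propagation *touches* a clause if it assigns at least one of its variables, and *fills* the clause if it assigns all three.

### 2.1 Estimating the Running Time

A *branching with vector* $(r_0,r_1)$ produces, in polynomial time, two formulae with at most $m-r_0$ and $m-r_1$ clauses such that $F$ is satisfiable if and only if one of them is. Its *branching number* $\lambda(r_0,r_1)$ is the root $\beta>1$ of $\beta^{-r_0}+\beta^{-r_1}=1$ (see [16]).

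Let $O^*$ suppress polynomial factors. Suppose that all branching numbers are at most $\beta$, and that a formula on which we do not branch is decided in time $O^*(\beta^m)$. Then the whole algorithm takes time $O^*(\beta^m)$, by induction from $\beta^{m-r_0}+\beta^{m-r_1}\le\beta^m$.

Increasing an entry of a vector lowers its branching number. We need four values:

$$\lambda(3,7)=1.158551\ldots,\quad \lambda(4,6)=1.15096\ldots,\quad \lambda(5,5)=1.14869\ldots,\quad \lambda(3,8)=1.1461\ldots\tag{2}$$

## 3 Algorithm for Solving X3SAT

### 3.1 Transformation Rules

A single clause can select one of three possibilities. It can therefore stand in for any table with three rows.

**Theorem 1.** Let $G$ be a sub-formula of $F$. If its table is complete or has at most two rows, $G$ can be deleted. If its table has three rows, $G$ can be replaced by one clause. Satisfiability is preserved, and the other clauses change only by substitution of terms for variables.

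*Proof.* A complete table imposes no condition, and an empty table gives $\bot$. Otherwise let the rows be $\rho_1,\dots,\rho_k$, where $1\le k\le3$. With new variables $u,v,w$, put

$$(e_1,\dots,e_k)=(1),\qquad (u,\neg u),\qquad\text{or}\qquad (u,v,w).$$

In the last case add the clause $u+v+w=1$. Then exactly one $e_i$ is true, and it can be any of them.

Delete $G$ and replace each $z\in\partial G$ by $\sum_i\rho_i(z)e_i$. Since $k\le 3$, this sum equals $0$, $1$, some $e_i$ or some $\neg e_i$, so it is a term. The boundary now ranges over exactly the rows of the table. □

A clause with at most two variables has at most two solutions, so Theorem 1 deletes it. Substitution never increases the number of variables in a clause. Hence **after some variables have been given values, all clauses that contained them can be deleted**, one after another.

We use three rules, each only when no earlier one applies.

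**(TR1).** If Theorem 1 lowers the number of clauses for some $G$ with $|G|\le7$, apply it.

**(TR2).** Suppose that $x$ has degree $3$ and its clauses are $\ell_i+a_i+s_i=1$ for $i=1,2,3$, where $\ell_i\in\{x,\neg x\}$ and each $s_i$ is a literal of a singleton. Replace them by the clauses $a_i+a_j+s_{ij}=1$, one for each pair $i<j$ with $\ell_i\ne\ell_j$, where $s_{ij}$ is a new variable.

**(TR3).** If propagation from $x=c$ has a conflict, set $x=1-c$ and delete the clauses that contained $x$.

To justify (TR2), note that the old clauses say only that $\ell_i+a_i\le1$. A suitable value of $x$ exists unless $a_i=a_j=1$ for a pair with $\ell_i\neq\ell_j$. The new clauses forbid exactly this, and there are at most two of them.

Each rule lowers $m$, so the rules can be exhausted in polynomial time. We call the resulting formula *simplified*.

**Theorem 2.** In a simplified formula:

(a) every clause has three distinct variables;

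(b) two clauses share at most one variable;

(c) no clause contains two singletons;

(d) every sub-formula $G$ with $2\le|G|\le7$ has $|\partial G|\ge3$.

*Proof.* If any of these failed, (TR1) would apply. We have already seen this for (a). If two clauses share two variables, a solution of the first determines the second, so the pair has at most three solutions. A clause with two singletons has at most one boundary variable, hence at most two rows. A table on at most two variables is complete or has at most three rows. □

### 3.2 Helper Principle

Let $F$ be simplified and let $x$ be a variable of degree $d\ge3$. By (TR3), neither value of $x$ leads to a conflict. Let $t_c$ be the number of clauses touched by propagation from $x=c$. Substituting the propagated values and deleting these clauses gives a formula $\Omega(F,x,c)$ with at most $m-t_c$ clauses. This is a branching with vector $(t_0,t_1)$, and $t_0,t_1\ge d$.

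Let $G$ consist of the clauses that are filled in at least one of the two branches. Every clause containing $x$ belongs to $G$, because one value of $x$ makes its literal true.

**Theorem 3.** We have

$$t_0+t_1\ \ge\ d+|G|+|\partial G|\qquad\text{and}\qquad |G|+|\partial G|\ \ge\ 7.$$

In particular, $t_0+t_1\ge10$.

*Proof.* The sum $t_0+t_1$ counts the pairs $(c,E)$ such that clause $E$ is touched in branch $c$. Every clause of $G$ is touched in some branch, and the $d$ clauses containing $x$ are touched in both. This gives $d+|G|$ pairs.

For each $z\in\partial G$, choose a branch $c$ that assigns $z$ and a clause $E\notin G$ that contains $z$. As $E$ is not filled, (1) shows that $z$ is its only variable assigned in branch $c$. Different variables $z$ therefore give different pairs. This proves the first inequality.

If the second fails, Theorem 2(d) forces $|G|=|\partial G|=3$, so $G$ consists of the clauses containing $x$. By Theorem 2(b), the six other variables in these clauses are distinct. Three of them form $\partial G$, and the other three are singletons. By Theorem 2(c), each clause has one of these singletons. Then (TR2) applies, a contradiction. □

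### 3.3 Algorithm X3SAT for Solving Exact 3SAT

Formulae without heavy variables are known to reduce to matching (see, e.g., [3]). We include the reduction for completeness.

**Theorem 4.** If no variable is heavy and no variable is repeated within a clause, satisfiability can be decided in polynomial time.

*Proof.* Take a vertex for each clause, and add edges as follows.

- A variable occurring twice with the same sign gives an edge between its two clauses.
- A variable occurring with opposite signs gives a path of length two between its clauses, through a new vertex.
- Each constant $1$ gives an edge from its clause to a new vertex.
- Each singleton gives an edge from its clause to a new *optional* vertex.

Choosing the edges of the true terms identifies the solutions with the matchings that cover all non-optional vertices. Add one more optional vertex if the number of vertices is odd, and join all optional vertices pairwise. Such a matching exists exactly when the resulting graph has a perfect matching, which can be tested in polynomial time [14]. □

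The algorithm is shown in Fig. 1.

---

Algorithm X3SAT($F$)

Simplify $F$ by (TR1)–(TR3).

Case 1: $F=\bot$. Return *unsatisfiable*.

Case 2: $F$ has no heavy variable. Decide $F$ by Theorem 4.

Case 3: Otherwise pick any heavy variable $x$. Return X3SAT($\Omega(F,x,0)$) $\vee$ X3SAT($\Omega(F,x,1)$).

---

**Fig. 1.** The basic algorithm

**Theorem 5.** Algorithm X3SAT decides X3SAT in polynomial space and time $O^*(\lambda(3,7)^m)$, where $\lambda(3,7)=1.158551\ldots$.

*Proof.* Every step preserves satisfiability, and Cases 1 and 2 take polynomial time. In Case 3 we have $t_0,t_1\ge3$, and $t_0+t_1\ge10$ by Theorem 3. Up to order, the vector is therefore entrywise at least $(3,7)$, $(4,6)$ or $(5,5)$. The time bound follows from (2). The recursion has depth at most $m$, so the space is polynomial. □

### 3.4 Getting Below the Rounded Constant

Theorem 5 is the bound that the recurrences of [9] yield. To obtain $O(1.15855^m)$ with no rounding and no hidden polynomial factor, we avoid the vector $(3,7)$.

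**Theorem 6.** Given a simplified formula $F$, in polynomial time we can either find a branching with number at most $\lambda(4,6)$, or establish that $F$ has at most $m/5$ heavy variables.

*Proof.* By Theorem 3 and (2), we are done unless every heavy variable has the vector $(3,7)$, up to order. Assume this, and consider any heavy variable $x$. Complementing it if necessary, we have $t_0=3$ and $t_1=7$. Thus $x$ lies in exactly three clauses $C_1,C_2,C_3$.

By Theorem 2(b) and (c), each $C_i$ shares a variable with a clause that does not contain $x$. As $t_0=3$, the branch $x=0$ therefore fills no clause. So $x$ is unnegated in every $C_i$, and the branch $x=1$ fills all of $G$.

Theorems 3 and 2(d) give $(|G|,|\partial G|)=(4,3)$ or $(3,4)$. The branch $x=1$ thus touches exactly $7-|G|=|\partial G|$ clauses outside $G$, and each has just one assigned variable. Consequently:

$(*)$ Each $z\in\partial G$ lies in exactly one clause $E_z$ outside $G$, and $E_z$ contains no other variable of $G$.

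*Step 1: if $|G|=4$, there is a branching with vector $(4,6)$.* Let $D$ be the fourth clause of $G$, and suppose it shares a variable with exactly $k$ of the $C_i$. Since propagation reaches $D$ through a filled clause, $k\ge1$. Let $H$ consist of $D$ and these $k$ clauses.

We claim that some $C_i\in H$ contains a variable $w\in\partial G$. Otherwise $H$ contains at most $3-k$ variables of $\partial G$, since only $3-k$ variables of $D$ lie in no $C_i$. It also contains at most $k$ of them, since each of the $3-k$ clauses $C_j\notin H$ has its own variable of $\partial G$ outside $H$, by Theorem 2(b) and (c). So $H$ contains at most one variable of $\partial G$. The only other possible member of $\partial H$ is $x$, which contradicts Theorem 2(d).

We may assume that $w$ is unnegated in $C_i$. The branch $x=1$ sets $w=0$ without filling $E_w$, so $w$ is unnegated in $E_w$ as well. Branch on $w$.

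- Setting $w=1$ fills $C_i$ and $E_w$. This touches all of $G$, the clause $E_w$ and, by Theorem 2(c) and $(*)$, one further clause. Six clauses are removed.
- Setting $w=0$ leaves $G$ with two boundary variables. Theorem 1 replaces $G$ by at most one clause and then deletes $E_w$. At least four clauses are removed.

*Step 2: the remaining formulae are sparse.* We may now assume that $(|G|,|\partial G|)=(3,4)$ for every heavy variable $x$. By $(*)$ and Theorem 2, its clauses have, up to signs, the form

$$x+a+s=1,\qquad x+b+s'=1,\qquad x+p+q=1,$$

where $s,s'$ are singletons and $a,b,p,q$ have degree $2$. Call $a$ and $b$ the *ports* of $x$.

Setting $x=0$ amounts to deleting these three clauses and replacing $q$ by $\neg p$. Call the result $F_x$. If some $F_x$ is not simplified, one more rule application gives the vector $(4,7)$, and we are done. So assume that every $F_x$ is simplified. In $F_x$ the port $a$ is a singleton, which has two consequences.

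- *$E_a$ contains no heavy variable $x'$.* Two clauses of such an $x'$ already have singletons in $F$. In $F_x$, either $E_a$ would have two singletons or (TR2) would apply to $x'$.
- *$E_a$ contains no port $a'\ne a$.* Let $x'+a'+s''=1$ be the other clause of such a port. In $F_x$, the variables $a,a',s''$ occur only in this clause and $E_a$. The pair would have at most two boundary variables, contradicting Theorem 2(d).

The same holds for $E_b$. Assign to $x$ the five distinct clauses $C_1,C_2,C_3,E_a,E_b$. Each of them determines $x$: if it contains a heavy variable, that variable is $x$; otherwise it contains exactly one port, and $x$ is the heavy variable in the other clause of that port. Different heavy variables therefore receive disjoint sets of five clauses, so there are at most $m/5$ heavy variables. □

**Theorem 7.** X3SAT with $m$ clauses can be decided deterministically in polynomial space and time $O(1.151^m)$, and hence in time $O(1.15855^m)$.

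*Proof.* Simplify $F$, and stop if the result is $\bot$. If Theorem 6 gives a branching, recurse on it. Otherwise try all assignments to the heavy variables, of which there are at most $2^{m/5}$, and decide each resulting formula by Theorem 4.

Since $2^{1/5}<\lambda(4,6)$, the total time is $O^*(\lambda(4,6)^m)$. As $\lambda(4,6)<1.151$, the polynomial factor is absorbed. Both the recursion and the enumeration use polynomial space. □

## 4 Conclusion

The bound of Zhou and Yin rests on two facts. A sub-formula with a small table can be replaced by at most one clause. In a branching, each boundary variable of the filled clauses accounts for one further removed clause. With resolution and matching, these facts give their branching number directly, and the extreme case of the same count gives $O(1.151^m)$.
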